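# The Exact Asymptotic Regret of Bandit Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading term, including its constant, of the minimax regret of online linear optimization with bandit feedback. For each $d\ge2$, the worst case over domains in $\mathbb R^d$ is $(1+o(1))(d-1)\sqrt{T\log T/2}$. For every convex body with a smooth, positively curved boundary, the regret divided by $\sqrt{T\log T}$ converges to the value of a one-round variational problem. On the shifted ball and the cylinder, where Shamir proved $\Omega(d\sqrt T)$ lower bounds, the limits are $\frac23(d-1)$ for $d\ge6$ and $(d-2)/\sqrt2$ for $d\ge3$, respectively.

## 1 Introduction

In bandit linear optimization, a player makes $T$ successive choices $w_1,\dots,w_T$ from a compact domain $\mathcal W$ spanning $\mathbb R^d$. An adversary fixes vectors $x_1,\dots,x_T$ in

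$$\mathcal X=\{x:|\langle x,w\rangle|\le1\text{ for all }w\in\mathcal W\},$$

and round $t$ reveals only the number $\langle x_t,w_t\rangle$. Since $\mathcal X$ is symmetric, we may treat this number as a reward. The minimax regret is

$$R_T(\mathcal W)=\inf_{\text{player}}\ \sup_{x_1,\dots,x_T\in\mathcal X}\ \max_{w\in\mathcal W}\ \mathbb E\sum_{t=1}^T\langle x_t,w-w_t\rangle .$$

Its ratio to the minimax regret when $x_t$ itself is revealed is the *price of bandit information*. Dani, Hayes and Kakade [8] conjectured that the price is at most of order $\sqrt d$. The results closest to ours are the following.

- Shamir [20] refuted the conjecture. He proved $\Omega(d\sqrt T)$ lower bounds, with sub-Gaussian $x_t$, for the unit ball centered at $(2,0,\dots,0)$ and for a cylinder. Both have full-information regret $O(\sqrt T)$.
- Every domain satisfies $R_T=O(d\sqrt{T\log T})$, and the origin-centered ball satisfies $R_T=O(\sqrt{dT\log T})$ [5].
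- The $\tilde O(\sqrt{dT})$ rate extends to $\ell_p$ balls with $1<p\le2$ [6] and to smooth, symmetric, strongly convex bodies [13]. On the ball it also holds with high probability [17].

These results leave open the growth of the worst-case regret in $T$, and its leading constant. They also leave open the problem, raised in [20], of characterizing the regret of a given domain.

Our main contribution is to settle the first two questions, and to solve the third asymptotically for smooth curved domains. We prove that for every $d\ge2$,

$$\sup_{\mathcal W\subset\mathbb R^d}R_T(\mathcal W)=\Big(\frac{d-1}{\sqrt2}+o(1)\Big)\sqrt{T\log T}.\tag{1}$$

We give a formula for $\lim_T R_T(\mathcal W)/\sqrt{T\log T}$ on every smooth curved body, wherever it lies relative to the origin. We also compute the limit for both of Shamir's domains. On his shifted ball, the price of bandit information is $(\frac23+o(1))(d-1)\sqrt{\log T}$ when $d\ge6$.

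All limits are taken as $T\to\infty$ with $d$ fixed. Our adversary is oblivious and bounded. Unlike that of [20], it is not i.i.d., so our results concern regret and not stochastic optimization error. We make no claims about computational efficiency.

### 1.1 Proof Techniques and Main Ideas

We give an informal account here. On a curved domain, learning about a mean vector $\theta$ requires playing away from its maximizer. This tension gives $d\sqrt T$ lower bounds in the stochastic setting [18], over a wide range of $\|\theta\|$ [22]. It has been analyzed with the van Trees inequality [9] in [12].

Our adversary hides a single $\theta$ and uses the mean $r_t\theta$, where $r_t$ grows exponentially from $T^{-1/2}$ to almost $1$. Suppose the player has acquired Fisher information $\mathcal I_t$. Its estimation error then costs $r_t\kappa^2/(2\mathcal I_t)$ per round, for a constant $\kappa$ determined by the domain. Each new unit of information costs $1/r_t$. If $r_t$ grows at rate $\beta=\log T/(2T)$, summation by parts turns the total cost into

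$$\sum_t\Big(\frac{r_t\kappa^2}{2\mathcal I_t}+\frac{\beta\,\mathcal I_t}{r_t}\Big)\ge\kappa\sqrt{T\log T}.$$

Li, Wang and Zhou [15] also obtain a $\sqrt{\log T}$ factor from geometrically changing scales, in a model whose action set changes over time.

Two further devices are needed to retain the constant. First, the value of the best action must be hidden, since otherwise greedy play supplies information for free. We add nuisance parameters which are redrawn in each block of rounds. Second, bounded noise cannot be Gaussian, so we optimize over all noise distributions and all ways of perturbing them.

For the matching upper bound, duality converts this optimization into an exploration distribution and a nonlinear estimator, as in exploration by optimization [14]. The main difficulty is that duality produces only approximately feasible perturbations. We repair them using Markov's inequality for polynomials. The algorithm combines the logarithmic potential of [5] with Gaussian smoothing [2].

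## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_i$ for the standard basis vectors, and $A^+$ for the pseudo-inverse. Logarithms are natural. The letter $K$ denotes constants which may change between occurrences. They depend only on objects already fixed, and never on $T$.

Define the support function and the *gap* by

$$h(u)=\max_{w\in\mathcal W}\langle u,w\rangle,\qquad \Delta_u(w)=h(u)-\langle u,w\rangle .$$

Suppose $h$ is $C^2$ near $u\neq0$. Then $w_u=\nabla h(u)$ is the only point of $\mathcal W$ with zero gap. With $H_u=\nabla^2h(u)$, Taylor's theorem gives

$$w_{u+tv}=w_u+tH_uv+o(t),\qquad \Delta_u(w_{u+tv})=\tfrac12t^2v^\top H_uv+o(t^2).\tag{2}$$

Since $\langle u+v,w\rangle\le h(u+v)$, every $w\in\mathcal W$ satisfies

$$\langle v,w-w_u\rangle\le\Delta_u(w)+h(u+v)-h(u)-\langle v,w_u\rangle.\tag{3}$$

Apply this at $u'$, with $v$ a small fixed multiple of $w-w_{u'}$. We obtain

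$$\|w-w_{u'}\|^2\le K\Delta_{u'}(w)\quad\text{for all }w\in\mathcal W\text{ and all }u'\text{ near }u.\tag{4}$$

We call $\mathcal W$ *regular* if it is a convex body, it has a unique unit outer normal at each boundary point, and $h$ is $C^2$ on $\mathbb R^d\setminus\{0\}$. This includes every convex body with a $C^2$ boundary of positive curvature, and the $\ell_p$ balls with $1<p\le2$. Translations preserve regularity.

## 3 The Worst Case over Domains

We start with the upper bound in (1). The lower bound is Thm. 4(b).

**Theorem 1.** *For each $d\ge2$ there is a constant $K_d$ such that, for every domain $\mathcal W\subset\mathbb R^d$ and every $T\ge16$,*

$$R_T(\mathcal W)\le\frac{d-1}{\sqrt2}\sqrt{T\log T}+K_d\sqrt{T\log\log T}.$$

The proof uses the information-ratio method of Russo and Van Roy [19], transferred to adversarial problems by minimax duality as in [7]. We split the information into two scales, and show that only $d-1$ dimensions matter at the finer one.

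*Proof.* By John's theorem, we may choose coordinates in which $\|w\|\le1$ on $\mathcal W$ and $\|x\|\le\sqrt d$ on $\mathcal X$. A compact convex subset of the unit ball contains a polytope with $O_d(\epsilon^{-(d-1)/2})$ vertices within Hausdorff distance $\epsilon$ [4]. Apply this to $\operatorname{conv}\mathcal W$ with $\epsilon=T^{-1/2}$, and express each vertex through $d+1$ points of $\mathcal W$. This gives a set $\mathcal N\subset\mathcal W$ of size $O_d(T^{(d-1)/4})$. Restricting the comparator to $\mathcal N$ changes the regret by at most $\sqrt{dT}$.

For $a\in\mathcal N\setminus\{0\}$, let $\tilde a=a/\max_{x\in\mathcal X}\langle x,a\rangle$, and put $\tilde0=0$. The denominator is at most $\min\{1,\sqrt d\|a\|\}$. Our player uses only $\mathcal N$. After playing $a$, it keeps only a random sign $S$ with mean $\langle x_t,\tilde a\rangle$. There are finitely many deterministic strategies based on these signs. By the minimax theorem, it suffices to bound the Bayesian regret under each finitely supported prior on $(x_1,\dots,x_T)$.

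Let $A^*\in\mathcal N$ be optimal in hindsight. Partition $\mathcal N$ into $O_d(\delta^{-d})$ cells of diameter at most $\delta$, giving the origin its own cell if it belongs to $\mathcal N$. Let $Z$ be the cell of $A^*$. In each round, play an independent draw $A$ from the posterior of $A^*$.

Condition on the history before round $t$, and define

$$m=\mathbb E[x_t|A^*],\quad m'=\mathbb E[x_t|Z],\quad m''=\mathbb Ex_t,\quad V=\mathbb E\tilde A\tilde A^\top,\quad C=\mathbb E\operatorname{Cov}(A^*|Z).$$

The expected regret of this round is

$$\mathbb E\langle m-m',A^*-\mathbb E[A^*|Z]\rangle+\mathbb E\langle m'-m'',A^*\rangle .$$

Let $i_t$ be the mutual information between $A^*$ and $(A,S)$ given $Z$, and let $j_t$ be that between $Z$ and $(A,S)$. Pinsker's inequality gives

$$\mathbb E\|V^{1/2}(m-m')\|^2\le2i_t,\qquad \mathbb E\|V^{1/2}(m'-m'')\|^2\le2j_t.$$

Since $C\preceq\mathbb EAA^\top\preceq V$, Cauchy–Schwarz bounds the regret of the round by

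$$\sqrt{2\operatorname{tr}(V^+C)\,i_t}+\sqrt{2d\,j_t}.$$

Let $q=\Pr(A\ne0)$. Then $\lambda_{\max}(C)\le q\delta^2$ and $\lambda_{\max}(V)\ge\operatorname{tr}(V)/d\ge q/d^2$. Compute $\operatorname{tr}(V^+C)$ in an eigenbasis of $V$. The top eigenvector contributes at most $d^2\delta^2$, and each of the others contributes at most $1$.

By the chain rule, $\mathbb E\sum_ti_t\le\log|\mathcal N|$ and $\mathbb E\sum_tj_t\le d\log(K/\delta)$. The total Bayesian regret is therefore at most

$$\sqrt{2(d-1+d^2\delta^2)T\log|\mathcal N|}+d\sqrt{2T\log(K/\delta)}.$$

Taking $\delta=1/\log T$ completes the proof. ∎

## 4 From the Worst Case to a Given Domain

A *signal* is a pair of random vectors $(\xi,s)$, where $\xi\in\mathcal X$ and $s$ is integrable. Unless stated otherwise, $s\in\mathbb R^d$. One may think of $\xi$ as the adversary's noise, and of $s$ as the score of a perturbation of its law. The *leakage* at $w$ is

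$$I(w)=\mathbb E\big\|\mathbb E[s\mid\langle\xi,w\rangle]\big\|^2 .$$

In this interpretation, it is the trace of the Fisher information obtained by playing $w$.

A signal is *admissible at $u$* if $I(w)\le\Delta_u(w)$ for all $w\in\mathcal W$. Related constraints, which charge information against gaps, appear in stochastic bandits [11, 16]. Define

$$\kappa(u)=\sup\Big\{\mathbb E\langle\xi,H_u^{1/2}s\rangle:(\xi,s)\text{ is admissible at }u\Big\}.\tag{5}$$

We call the objective the *value* of the signal.

**Theorem 2.** *Let $\mathcal W$ be any domain whose support function is $C^2$ near some $u\ne0$. Then*

$$\liminf_{T\to\infty}\frac{R_T(\mathcal W)}{\sqrt{T\log T}}\ge\kappa(u).$$

The smoothness assumption concerns only one direction, so the domain may have corners and flat faces. For regular domains, the best direction gives the exact answer.

**Theorem 3.** *For every regular domain,*

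$$\lim_{T\to\infty}\frac{R_T(\mathcal W)}{\sqrt{T\log T}}=\sup_{\|u\|=1}\kappa(u).$$

The proofs are in Sec. 6. Translating $\mathcal W$ changes neither $H_u$ nor $\Delta_u$. The position of the origin enters (5) only through $\mathcal X$ and the leakage.

## 5 Shifted Balls and the Cylinder

Let $\mathcal B_\rho$ be the Euclidean unit ball centered at $\rho e_1$, and let $\mathcal C=[-1,1]\times\{z\in\mathbb R^{d-1}:\|z\|\le1\}$. The domains of [20] are $\mathcal B_2$ and $\mathcal C$.

**Theorem 4.** *Let $d\ge2$. In each case below, $R_T/\sqrt{T\log T}$ converges.*

*(a) For $\mathcal B_2$, the limit is at least $\frac23(d-1)$, with equality when $d\ge6$.*

*(b) For $\mathcal B_\rho$ with $\rho\ge3$, the limit is $(d-1)/\sqrt2$.*

*(c) For $\mathcal B_\rho$ with any $\rho\ge0$, the limit is within universal constant factors of*

$$\sqrt d+d\sqrt{\frac{(\rho-1)_+}{\rho+1}}.$$

*(d) For $\mathcal C$ with $d\ge3$, the limit is $(d-2)/\sqrt2$.*

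By (b) and Thm. 1, a ball shifted by three radii is asymptotically the hardest of all domains. By (c), the limit stays of order $\sqrt d$ until the distance from the origin to the ball exceeds order $1/d$.

For $d\ge3$, the full-information regret on $\mathcal B_\rho$ is exactly $\sqrt T$, by the argument of [1]. Online gradient ascent gives the upper bound. For the lower bound, let $x_t$ be a randomly signed unit vector orthogonal to both $e_1$ and $\sum_{j<t}x_j$. Thus the price of bandit information on $\mathcal B_\rho$ is asymptotic to $\sqrt{\log T}$ times the limit in Thm. 4.

## 6 Proofs

### 6.1 Common Tools

For a signal, put $B=\mathbb E\xi s^\top$. Its value is $\operatorname{tr}(H_u^{1/2}B)$, and Cauchy–Schwarz gives

$$\|B^\top w\|^2\le I(w)\,\mathbb E\langle\xi,w\rangle^2 .\tag{6}$$

We also use two variants of the leakage:

$$L(w)=\mathbb E\big\|\mathbb E[s|\langle\xi,w\rangle]\big\|,\qquad I^M(w)=\sup_{\|\phi\|_\infty\le M}\mathbb E\Big[2\langle s,\phi(\langle\xi,w\rangle)\rangle-\|\phi(\langle\xi,w\rangle)\|^2\Big].$$

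The supremum is the same over continuous and over Borel $\phi$. We have $2ML-M^2\le I^M\le I$, and $I^M=I$ whenever the conditional expectation is bounded by $M$. Moreover, $\|B^\top w\|\le L(w)$ on $\mathcal W$. So for a fixed basis $b_1,\dots,b_d\in\mathcal W$,

$$\|B\|\le K\max_iL(b_i).\tag{7}$$

**Smoothing.** Fix $\epsilon\in(0,\frac12)$. Let $\chi$ be a smooth even density supported in $\epsilon\mathcal X$. Let $f_0$ be a smooth even density which is positive exactly on the interior of $\mathcal X$.

The *smoothed signal* is defined as follows. With probability $1-\epsilon$, keep $s$ and replace $\xi$ by $(1-2\epsilon)\xi$ plus an independent draw from $\chi$. Otherwise, draw $\xi$ from $f_0$ and set $s=0$. This multiplies $B$ by $(1-\epsilon)(1-2\epsilon)$. By Jensen's inequality, it increases neither $I$ nor $I^M$.

In terms of the original signal, put

$$f(x)=(1-\epsilon)\mathbb E\chi(x-(1-2\epsilon)\xi)+\epsilon f_0(x),\qquad \nu(x)=(1-\epsilon)\mathbb E[s\,\chi(x-(1-2\epsilon)\xi)].$$

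For $w\ne0$, let $g^w$ denote the density of the image of $g(x)dx$ under $x\mapsto\langle x,w\rangle$. The smoothed signal has conditional expectation $\nu^w/f^w$ and leakage $\int\|\nu^w\|^2/f^w$.

The function $\nu$ is supported in $(1-\epsilon)\mathcal X$. For $w$ in a small neighborhood of any nonzero point, marginals of functions with this support vanish outside a fixed compact interval on which $f^w\ge\epsilon f_0^w$ is bounded below. Also, $f^w$ is Lipschitz in $w$ there. These bounds do not depend on the original signal.

The next lemma turns additive errors in the admissibility constraint into multiplicative ones.

**Lemma 1.** *Let $h$ be $C^2$ near $u$, and let $u_k\to u$. Suppose the functions $\Psi_k:\mathcal W\to[0,\infty)$ and a bounded sequence of $d\times d$ matrices $D_k$ satisfy:*

*(i) $\Psi_k\le\sqrt{\Delta_u}+o(1)$ uniformly on $\mathcal W$.*

*(ii) For each $\eta>0$, there is a neighborhood of $w_u$ in $\mathcal W$ on which, for all large $k$,*

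$$\big|\Psi_k(w)-\|D_k(w-w_{u_k})\|\big|\le\eta\|w-w_{u_k}\|.$$

*Then for each $\eta>0$, we have $\Psi_k\le(1+\eta)\sqrt{\Delta_{u_k}}$ on $\mathcal W$ for all large $k$.*

*Proof.* Otherwise, pass to a subsequence along which the conclusion fails at points $z_k\to z$, and $D_k\to D$. Put $\delta_k=\Delta_{u_k}(z_k)$. If $z\ne w_u$, then $\delta_k\to\Delta_u(z)>0$, which contradicts (i). So $z=w_u$ and $\delta_k\to0$. Also $\delta_k>0$ for large $k$, because (ii) gives $\Psi_k(w_{u_k})=0$.

Letting $k\to\infty$ in (i) and (ii) gives

$$\|D(w-w_u)\|\le\sqrt{\Delta_u(w)}+o(\|w-w_u\|)\quad\text{as }w\to w_u.$$

By (2), $\|DH_uv\|^2\le\frac12v^\top H_uv$ for all $v$. Hence $DH_uD^\top\preceq\frac12\mathrm{Id}$.

For a unit vector $a$, apply (3) at $u_k$ with $v=tD_k^\top a$ and $t=2\sqrt{\delta_k}$. Uniformly in $a$,

$$\langle a,D_k(z_k-w_{u_k})\rangle\le\frac{\delta_k}t+\frac t2\Big(\frac12+o(1)\Big)=(1+o(1))\sqrt{\delta_k}.$$

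Now (ii) and (4) give $\Psi_k(z_k)\le(1+o(1))\sqrt{\delta_k}$, a contradiction. ∎

### 6.2 Proof of Thm. 2

We first replace an admissible signal by one that tolerates small changes of direction. A *field* is a smooth map $J:\mathbb R^d\to\mathbb R^{d\times m}$ supported in $(1-\epsilon)\mathcal X$. Its divergence is taken column by column. Given $f$, let $I_J$ be the leakage of the signal with $\xi\sim f$ and $s=-\operatorname{div}J(\xi)/f(\xi)\in\mathbb R^m$.

**Lemma 2.** *Suppose $0<c<\kappa(u_0)$. There are $\epsilon,\delta>0$, a point $u$ with $h(u)\ne0$ near which $h$ is $C^2$, a smooth even density $f$ which is positive exactly on the interior of $\mathcal X$, and a field $J$, such that:*

*(a) $J^\top w_u\equiv0$, and $B=\int J$ satisfies $B^\top H_uB\succ0$ and $\operatorname{tr}\big((B^\top H_uB)^{1/2}\big)>c$.*

*(b) If $\|u'-u\|\le\delta$, and the field $J'$ satisfies $\|J'-J\|_{C^1}\le\delta$ and $J'^\top w_{u'}\equiv0$, then $I_{J'}\le\Delta_{u'}$ on $\mathcal W$.*

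*Proof.* We first work at $u=u_0$, ignoring the requirement $h(u)\ne0$. Take an admissible signal of value greater than $c$, and let $B_0=\mathbb E\xi s^\top$. If $w_u=0$, then (2) and (6) would give $B_0^\top H_u=0$, and the value would be zero. Thus $w_u\ne0$.

Replace $s$ by $U^\top s$, where the $m$ columns of $U$ are an orthonormal basis of $(\ker H_u^{1/2}B_0)^\perp$. Then multiply both $\xi$ and $s$ by one independent random sign. Neither step increases the leakage. The new $B_0$ satisfies the two matrix conditions in (a), since the nuclear norm dominates the trace. Smooth the signal, with $\epsilon$ small enough to preserve these conditions.

For the signal before smoothing, let $\xi'=(1-2\epsilon)\xi$ and $\xi''=\mathbb E[\xi'|\langle\xi,w_u\rangle]$. Define

$$J(x)=(1-\epsilon)\,\mathbb E\Big[(\xi'-\xi'')s^\top\int_0^1\chi\big(x-\xi''-t(\xi'-\xi'')\big)\,dt\Big].$$

Then $J^\top w_u\equiv0$. Admissibility gives $\mathbb E[s|\langle\xi,w_u\rangle]=0$, and therefore

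$$-\operatorname{div}J(x)=(1-\epsilon)\mathbb E\big[s\,(\chi(x-\xi')-\chi(x-\xi''))\big]=\nu(x),\qquad \int J=(1-\epsilon)(1-2\epsilon)B_0.$$

So (a) holds and $I_J\le\Delta_u$.

Now let $u_k\to u$ and $J_k\to J$ in $C^1$, with $J_k^\top w_{u_k}\equiv0$. We apply Lemma 1 to $\Psi_k=\sqrt{I_{J_k}}$. Condition (i) holds because $\operatorname{div}(J_k-J)/f\to0$ uniformly. For (ii), integration by parts gives $(\operatorname{div}J_k)^w=\partial_y(J_k^w)^\top w$. Hence

$$I_{J_k}(w)=Q_{k,w}(w-w_{u_k}),\qquad Q_{k,w}(v)=\int\frac{\|\partial_y J_k^w(y)^\top v\|^2}{f^w(y)}\,dy.$$

These quadratic forms converge as $k\to\infty$ and $w\to w_u\neq0$. So (ii) holds, with every $D_k$ equal to the square root of the limiting matrix.

The sequences were arbitrary. For each $\eta>0$, it follows that (b) holds for some $\delta$ with the bound $(1+\eta)^2\Delta_{u'}$. Dividing $J$ by $1+\eta$ and reducing $\delta$ gives (b), and (a) survives if $\eta$ is small.

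Finally, since $\nabla h(u_0)\ne0$, there are points $u$ arbitrarily close to $u_0$ with $h(u)\ne0$. Move to such a point and project the columns of $J$ onto $w_u^\perp$. If the move is small enough, (a) and (b) hold with $\delta/2$ in place of $\delta$. ∎

**The adversary.** Fix $0<c<\kappa(u_0)$ and take the objects of Lemma 2. Choose $A\succ0$ with $\operatorname{tr}A=c$ and $A^2\prec B^\top H_uB$. Fix a small $\eta>0$.

Let $\pi$ and $q$ be densities on $\mathbb R^m$ and $\mathbb R^{d\times m}$, each the square of a smooth function supported in a small ball around zero. Both have finite Fisher information. The radii of these balls depend only on the objects fixed so far.

For a constant $\beta>0$, to be chosen last, set

$$N=\Big\lfloor\frac1\beta\log\frac{\sqrt T}{\log T}\Big\rfloor,\qquad n=\lfloor T/N\rfloor,\qquad r_b=\frac{e^{\beta b}}{\sqrt T}\quad(1\le b\le N).$$

Divide the first $nN$ rounds into $N$ blocks of length $n$, and use $x_t=0$ afterwards. The adversary proceeds as follows.

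- Draw $\vartheta\sim\pi$ and $Z_1,\dots,Z_N\sim q$ independently, and let $\theta=u+B\vartheta$.
- In block $b$, draw the vectors $x_t$ independently from the density $f-r_b\operatorname{div}F_{\vartheta,Z_b}$, where

$$F_{\vartheta,Z}(x)=\chi(x)u+J(x)\vartheta+\langle Z,J(x)\rangle\theta .$$

Here $\langle Z,J\rangle=\operatorname{tr}(Z^\top J)$. Since $r_b\le1/\log T$, this is a density on $\mathcal X$ for large $T$, and its ratio to $f$ tends to $1$ uniformly. Its mean is

$$r_b\int F_{\vartheta,Z_b}=r_b(1+\langle Z_b,B\rangle)\theta.$$

We may assume that the player is deterministic. Take the support of $q$ small enough that $|\langle Z_b,B\rangle|\le\eta$. Comparing with $w_\theta$, the player's expected regret $\mathcal R$ satisfies

$$\mathcal R\ge(1-\eta)\sum_{b=1}^Nr_b\sum_{t\in\text{block }b}\mathbb E\Delta_\theta(w_t).\tag{8}$$

**Estimation and exploration.** Let $\hat\vartheta_b$ be the posterior mean of $\vartheta$ after $b$ blocks, and let $\hat\theta_b=u+B\hat\vartheta_b$. Define

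$$\mathcal E_b=\mathbb E[h(\theta)-h(\hat\theta_b)],\qquad a_b=\sum_{t\in\text{block }b}\mathbb E\Delta_{\hat\theta_{b-1}}(w_t).$$

On a small enough ball, $\vartheta\mapsto h(u+B\vartheta)$ has Hessian at least $A^2$. The martingale property of posterior means then gives

$$\mathcal E_b\ge\tfrac12\mathbb E\|A(\vartheta-\hat\vartheta_b)\|^2,\qquad \mathbb E\|\hat\theta_b-\hat\theta_{b-1}\|^2\le K(\mathcal E_{b-1}-\mathcal E_b).\tag{9}$$

For $t$ in block $b$, we have $\mathbb E\Delta_\theta(w_t)=\mathcal E_b+\mathbb E\Delta_{\hat\theta_b}(w_t)$. With $v=\hat\theta_b-\hat\theta_{b-1}$, convexity of $h$ and (4) give

$$\Delta_{\hat\theta_{b-1}}(w)-\Delta_{\hat\theta_b}(w)\le\langle v,w-w_{\hat\theta_{b-1}}\rangle\le\eta\Delta_{\hat\theta_{b-1}}(w)+K\|v\|^2.$$

Substituting in (8), we obtain

$$\mathcal R\ge(1-\eta)\sum_{b=1}^Nr_b\big[n\mathcal E_b+(1-\eta)a_b-K_1n(\mathcal E_{b-1}-\mathcal E_b)\big],\tag{10}$$

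where $K_1$ does not depend on $\beta$.

**The information in one block.** Condition on the observations before block $b$, and write $\hat w=w_{\hat\theta_{b-1}}$ and $Z=Z_b$. Relative to $x_t\sim f$, the likelihood of observing $y_t$ is

$$p_t=1-r_b\,\mathbb E_{\xi\sim f}\Big[\frac{\operatorname{div}F_{\vartheta,Z}(\xi)}{f(\xi)}\ \Big|\ \langle\xi,w_t\rangle=y_t\Big].$$

This is a polynomial in $(\vartheta,Z)$ with bounded coefficients, and it is uniformly close to $1$. That justifies the differentiations below. Let $P=\prod_tp_t$, the product being over the block. Since $Z$ is independent of $\vartheta$ and the past, the likelihood of the block given $\vartheta$ is $\bar P=\int Pq\,dZ$.

We differentiate in $\vartheta$ while moving $Z$ so that nothing changes at $\hat w$. For $i\le m$, define

$$\Xi_i=-\frac{(\hat w-w_u)e_i^\top+\langle Be_i,\hat w\rangle Z}{\langle\theta,\hat w\rangle},\qquad \mathcal D_i=\partial_{\vartheta_i}+\langle\Xi_i,\nabla_Z\rangle .$$

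The denominator is close to $h(u)\ne0$. Let $J'$ be the field whose $i$th column is

$$\mathcal D_iF_{\vartheta,Z}=Je_i+\langle Z,J\rangle Be_i+\langle\Xi_i,J\rangle\theta .$$

The inner product of this column with $\hat w$ is $w_u^\top Je_i=0$. If the supports of $\pi$ and $q$ are small enough, then $\|J'-J\|_{C^1}\le\delta$ and $\|\hat\theta_{b-1}-u\|\le\delta$. So Lemma 2(b) applies. Conditionally on $\vartheta$, $Z$ and the rounds before $t$, for large $T$,

$$\sum_i\mathbb E(\mathcal D_i\log p_t)^2\le(1+\eta)r_b^2I_{J'}(w_t)\le(1+\eta)r_b^2\Delta_{\hat\theta_{b-1}}(w_t).$$

Next, $\int\operatorname{div}_Z(Pq\,\Xi_i)\,dZ=0$. Adding this to $\partial_{\vartheta_i}\bar P$ shows that

$$\partial_{\vartheta_i}\log\bar P=\mathbb E\Big[\frac{\operatorname{div}_Z(q\,\Xi_i)}q+\sum_t\mathcal D_i\log p_t\ \Big|\ \vartheta,\text{ observations through block }b\Big].$$

The first term has bounded second moment. The others are martingale differences given $(\vartheta,Z)$, so all the terms are orthogonal. By Jensen's inequality,

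$$\mathbb E\|\nabla_\vartheta\log\bar P\|^2\le K+(1+\eta)r_b^2a_b.$$

Let $S_b$ be the gradient in $\vartheta$ of the joint log-density of $\vartheta$ and the first $b$ blocks. It is the sum of the prior score and the block scores, which are again orthogonal. Thus, for a constant $K_2$,

$$\mathbb E\|S_b\|^2\le\mathcal I_b:=K_2(b+1)+(1+\eta)\sum_{j\le b}r_j^2a_j.$$

We now apply the van Trees argument. Integration by parts in $\vartheta$ gives $-\mathbb E\langle A(\vartheta-\hat\vartheta_b),S_b\rangle=\operatorname{tr}A=c$. By Cauchy–Schwarz and (9),

$$\mathcal E_b\ge\frac{c^2}{2\mathcal I_b}.\tag{11}$$

**Summing over blocks.** Summation by parts gives

$$n\sum_br_b(\mathcal E_{b-1}-\mathcal E_b)\le(e^\beta-1)\,n\sum_br_b\mathcal E_b+O(\sqrt T)$$

and

$$(1+\eta)\sum_br_ba_b=\sum_b\frac{\mathcal I_b-\mathcal I_{b-1}-K_2}{r_b}\ge(1-e^{-\beta})\sum_b\frac{\mathcal I_b}{r_b}-O(\sqrt T).$$

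Choose $\beta$ so that $K_1(e^\beta-1)\le\eta$ and $1-e^{-\beta}\ge(1-\eta)\beta$. Then (10) and (11) yield

$$\mathcal R\ge(1-\eta)^4\sum_{b=1}^N\Big(\frac{nr_bc^2}{2\mathcal I_b}+\frac{\beta\,\mathcal I_b}{r_b}\Big)-O(\sqrt T)\ge(1-\eta)^4cN\sqrt{2n\beta}-O(\sqrt T).$$

The constants do not depend on the player. Since $nN\sim T$ and $2\beta N\sim\log T$, we have $N\sqrt{2n\beta}\sim\sqrt{T\log T}$. Letting $\eta\to0$ and $c\to\kappa(u_0)$ proves the theorem. ∎

### 6.3 Proof of Thm. 3

By Thm. 2, only the upper bound remains. Throughout this subsection, $\mathcal W$ is regular. We first show that approximately admissible signals cannot exceed the value $\kappa(u)$.

**Lemma 3.** *Suppose a signal has $L\le1$ on $\mathcal W$. For every smooth $\phi:\mathbb R\to\mathbb R$, the function $w\mapsto\mathbb E[s\,\phi(\langle\xi,w\rangle)]$ and its first two derivatives are bounded on $\mathcal W$ by $K\|\phi\|_{C^6[-1,1]}$, where $K$ depends only on $\mathcal W$.*

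*Proof.* Expand $\phi=\sum_nc_n\mathsf T_n$ in Chebyshev polynomials. For $n\ge1$ we have $|c_n|\le K\|\phi\|_{C^6}n^{-6}$, so the series converges in $C^2[-1,1]$. The function $w\mapsto\mathbb E[s\,\mathsf T_n(\langle\xi,w\rangle)]$ is a polynomial of degree at most $n$, bounded by $1$ on $\mathcal W$.

Markov's inequality on a convex body [21] states that every polynomial $p$ of degree at most $n$ satisfies $\sup_{\mathcal W}\|\nabla p\|\le Kn^2\sup_{\mathcal W}|p|$. Applying it twice bounds the required derivatives by $Kn^4$. Summing over $n$ proves the claim. ∎

**Lemma 4.** *Suppose the signals $(\xi_k,s_k)$ satisfy $I_k^M\le\Delta_u+o(1)$ uniformly on $\mathcal W$, for each fixed $M>0$. Then the limit superior of their values is at most $\kappa(u)$.*

*Proof.* From $2ML_k-M^2\le I_k^M$, the functions $L_k$ are uniformly bounded for large $k$, and $\limsup_kL_k(w)\le\sqrt{\Delta_u(w)}$.

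If $w_u=0$, then $L_k(w)=L_k(tw)$ and $\Delta_u(tw)=t\Delta_u(w)$ for $0<t\le1$. So $L_k(w)\to0$ for every $w$, and the values tend to zero by (7).

Suppose $w_u\ne0$. Subtract $\mathbb E[s_k|\langle\xi_k,w_u\rangle]$ from $s_k$. This term has $L^1$ norm $L_k(w_u)\to0$, so the hypothesis and the limiting values are unchanged. Now smooth with a fixed $\epsilon$. We have

$$\nu_k^w(y)=(1-\epsilon)\,\mathbb E\big[s_k\,\chi^w(y-(1-2\epsilon)\langle\xi_k,w\rangle)\big],\qquad \nu_k^{w_u}=0.\tag{12}$$

Let $\Psi_k^2$ be the leakage after smoothing. We check the hypotheses of Lemma 1, with $u_k=u$.

By (12), $\|\nu_k^w\|/f_k^w\le L_k(w)\|\chi^w\|_\infty/(\epsilon f_0^w)$. The supremum of $\|\chi^w\|_\infty/f_0^w$ over the projection of $(1-\epsilon)\mathcal X$ is invariant under scaling of $w$, and bounded on the unit sphere. So the smoothed conditional expectations are bounded by one constant $M_0$, for all large $k$ and all $w\neq0$. Therefore $\Psi_k^2\le I_k^{M_0}\le\Delta_u+o(1)$. Also $\Psi_k(0)=0$, since $\mathbb Es_k=0$. This proves (i).

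The map $(w,y)\mapsto\chi^w(y)$ is smooth for $w\neq0$. Apply Lemma 3 to the kernel in (12) and to its first two derivatives in the superscript $w$. By the chain rule, the first two $w$-derivatives of $\nu_k^w(y)$ are bounded for $w\in\mathcal W$ near $w_u$, uniformly in $k$ and $y$. Taylor expansion along segments in $\mathcal W$ gives

$$\nu_k^w(y)=\Gamma_k(y)(w-w_u)+O(\|w-w_u\|^2),$$

with uniformly bounded matrices $\Gamma_k(y)$. By the uniform bounds on $f_k^w$ from Sec. 6.1, condition (ii) holds with

$$D_k=\Big(\int\Gamma_k^\top\Gamma_k/f_k^{w_u}\Big)^{1/2}.$$

Thus, for any $\eta>0$ and all large $k$, the smoothed signal becomes admissible when its second component is divided by $1+\eta$. Letting $\eta,\epsilon\to0$ completes the proof. ∎

We next construct estimators. To cover the cylinder later, we allow the rewards to come from a family $\mathcal L$ of affine functions $\mathcal W\to[-1,1]$.

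An *$M$-design* is a finite list $(\lambda_j,z_j,G_j)$. Here $\lambda_j\ge0$, $\sum_j\lambda_j\le M$, $z_j\in\mathcal W$, and $G_j:[-1,1]\to\mathbb R^d$ is continuous and bounded by $M$. Its *bias* is

$$\sup_{\ell\in\mathcal L}\Big\|\sum_j\lambda_jG_j(\ell(z_j))-\nabla\ell\Big\|.$$

Its *cost* and *variance* at $u$ are

$$C=\sum_j\lambda_j\Delta_u(z_j),\qquad V=\sup_{\ell\in\mathcal L}\sum_j\lambda_j\|H_u^{1/2}G_j(\ell(z_j))\|^2.$$

We say that $c$ is *attainable at $u$* if, for some fixed $M$, there are $M$-designs of arbitrarily small bias with $C\le c$ and $V\le c$.

**Lemma 5.** *For $\mathcal L=\{\langle x,\cdot\rangle:x\in\mathcal X\}$, every $c>\kappa(u)$ is attainable at $u$.*

*Proof.* Fix $c'\in(\kappa(u),c)$, and put $\eta=c-c'$ and $H=H_u$. It suffices to find $M$ for which there are $M$-designs of arbitrarily small bias with $C+V<2c'$. Indeed, replace $(\lambda_j,G_j)$ by $(t\lambda_j,G_j/t)$, where $t=\sqrt{(V+\eta)/(C+\eta)}$. Both cost and variance become at most $c$, and $M$ grows by a bounded factor.

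Suppose no such $M$ exists. Then for each $M$ there is $\Lambda$ such that every $M$-design has $\frac12(C+V)+\Lambda\cdot\text{bias}\ge c'$. In fact we may choose $\Lambda$ so that every $M$-design satisfies

$$\max_{x\in\mathcal X}\Big[\tfrac12C+\tfrac12V(x)+\Lambda\|b(x)\|\Big]\ge c',$$

where $V(x)$ and $b(x)$ are the variance and the bias vector at $x$. To see this, note that designs whose bias is below some positive threshold have $C+V\ge2c'$, and a large $\Lambda$ handles all the others.

The left side is the maximum, over $x\in\mathcal X$ and $\|\zeta\|\le\Lambda$, of

$$\langle\zeta,x\rangle+\sum_j\lambda_j\Big[\tfrac12\Delta_u(z_j)+\tfrac12\|H^{1/2}G_j(\langle x,z_j\rangle)\|^2-\langle\zeta,G_j(\langle x,z_j\rangle)\rangle\Big].$$

View designs as finitely supported measures on pairs $(z,G)$. They form a convex set. The payoff is affine in the design and continuous on the compact set of pairs $(x,\zeta)$. The minimax theorem therefore gives a bounded random pair $(\xi,\zeta)$ whose expected payoff is at least $c'$ against every design. Equivalently,

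$$\mathbb E\langle\zeta,\xi\rangle\ge c'+M\delta,$$

where $\delta$ is the least nonnegative number such that, for all $w\in\mathcal W$ and $\|G\|_\infty\le M$,

$$\mathbb E\langle\zeta,G(\langle\xi,w\rangle)\rangle\le\tfrac12\Delta_u(w)+\tfrac12\mathbb E\|H^{1/2}G(\langle\xi,w\rangle)\|^2+\delta.\tag{13}$$

Using $\|G\|_\infty\le1$ in (13), and then (7), gives $\mathbb E\langle\zeta,\xi\rangle\le K(1+\delta)$, with $K$ independent of $M$. So $\delta=O(1/M)$.

Let $\zeta_0$ be the projection of $\zeta$ onto $\ker H$. Using functions $G$ with values in $\ker H$, and (7) again, gives $\mathbb E\langle\zeta_0,\xi\rangle=O(1/M)$.

Finally, put $s=(H^{1/2})^+\zeta$ and use $G=(H^{1/2})^+\phi$ in (13). As $M\to\infty$, the signals $(\xi,s)$ satisfy the hypothesis of Lemma 4. Their values are $\mathbb E\langle\xi,\zeta-\zeta_0\rangle\ge c'-o(1)$, which contradicts that lemma. ∎

Together with Lemma 5, the next lemma proves Thm. 3.

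**Lemma 6.** *Suppose $c$ is attainable at every unit vector. Then there is a strategy with*

$$\max_{w\in\mathcal W}\mathbb E\sum_{t=1}^T(\ell_t(w)-\ell_t(w_t))\le(c+o(1))\sqrt{T\log T}.$$

*The rewards $\ell_t\in\mathcal L$ may be random and depend on the past, provided each is chosen before the player randomizes in round $t$.*

*Proof.* Fix $\eta>0$. When $u$ changes to $u'$, the cost of an $M$-design changes by at most $KM\|u-u'\|$, and its variance by at most $M^3\|H_u-H_{u'}\|$. By compactness of the sphere, there is a single $M$ with the following property. For each $T$, a finite list of $M$-designs of bias at most $1/T$ contains, for every unit $u$, one with $C,V\le c+\eta$.

*The potential.* Let $g(y)=\mathbb Eh(y+Z)$, with $Z$ standard Gaussian. Then $g\ge h$, and $g$ is smooth with bounded Hessian. Its gradient $\mathbb Ew_{y+Z}$ lies in the interior of $\mathcal W$. Indeed, for each $v\neq0$ we have $\langle v,w_{y+Z}\rangle\le h(v)$, with strict inequality when $y+Z$ is near $-v$.

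As $r\to\infty$, uniformly over unit vectors $u$,

$$\nabla g(ru)\to w_u,\qquad r\nabla^2g(ru)=\mathbb E\big[r(w_{u+Z/r}-w_u)Z^\top\big]\to H_u.\tag{14}$$

This follows from dominated convergence, since $\|w_{u+z}-w_u\|\le K\|z\|$. Set $\alpha=1/\sqrt{\log T}$ and

$$\Phi(y)=g(y)-(c+3\eta)\,\alpha\log\sqrt{1+\|y\|^2}.$$

*The strategy.* Choose a large constant $R$, and then a small constant $\gamma_0$. Start from $y_1=0$. In round $t$, write $y_t=ru$ with $r\geq0$ and $\|u\|=1$, and take the design for $u$. Let $\gamma=\alpha/r$ if $r>R$, and $\gamma=\gamma_0$ otherwise.

- With probability $\gamma\lambda_j$, play $z_j$ and set $\hat x_t=G_j(\ell_t(z_j))/\gamma$.
- With the remaining probability, set $\hat x_t=0$ and play

$$w'=\frac{\nabla\Phi(y_t)-\gamma\sum_j\lambda_jz_j}{1-\gamma\sum_j\lambda_j}.$$

Then put $y_{t+1}=y_t+\hat x_t/\sqrt T$. Given the past and $\ell_t$, we have

$$\mathbb Ew_t=\nabla\Phi(y_t),\qquad\|\mathbb E\hat x_t-\nabla\ell_t\|\le1/T,\qquad\mathbb E\|\hat x_t\|^2\le M^3/\gamma.\tag{15}$$

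*Feasibility.* We must check that $w'\in\mathcal W$ for large $T$. If $r\le R$, then $w'$ is within $O(\alpha+\gamma_0)$ of a fixed compact subset of the interior, which suffices. If $r>R$, then

$$w'=\nabla g(y_t)+\frac{\gamma\,v}{1-\gamma\sum_j\lambda_j},\qquad v=\sum_j\lambda_j(\nabla g(y_t)-z_j)-(c+3\eta)\frac{r^2}{1+r^2}u.$$

Here $\|v\|\le K$, with $K$ independent of $R$. The cost bound gives $\langle u,v\rangle\le-\eta$ when $R$ is large.

Since $u$ is the only unit normal at $w_u$, the point $w_u+\tau v$ is interior for all small $\tau>0$. The pairs with $\|u\|=1$, $\|v\|\le K$ and $\langle u,v\rangle\le-\eta$ form a compact set. So one $\tau$ places all these points in a compact subset of the interior. By (14), $\nabla g(y_t)+\tau v\in\mathcal W$ when $R$ is large. Since $\gamma\to0$, convexity gives $w'\in\mathcal W$.

*Regret.* If $r>R$, then $\|y_{t+1}-y_t\|/r\le M/(\alpha\sqrt T)\to0$. By (14), for large $R$ and $T$, we have $\nabla^2\Phi\preceq(H_u+\eta M^{-3}\mathrm{Id})/r$ on the segment from $y_t$ to $y_{t+1}$. The expected second-order Taylor term is therefore at most

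$$\frac{c+2\eta}{2Tr\gamma}=\frac{c+2\eta}{2T\alpha}.$$

If $r\le R$, it is $O(1/T)$. Summing and using (15),

$$\mathbb E\Phi(y_{T+1})\le\frac1{\sqrt T}\sum_t\mathbb E\langle\nabla\ell_t,w_t\rangle+\frac{c+2\eta}{2\alpha}+O(1).$$

Let $m_t=\sqrt{1+\|y_t\|^2}$. Concavity of the square root, (15), and $1/\gamma\le Km_t/\alpha$ give

$$\mathbb Em_{t+1}\le\mathbb Em_t+\frac K{\sqrt T}+\frac K{T\alpha}.$$

So $\mathbb Em_{T+1}=O(\sqrt T)$. By $g\ge h$ and Jensen's inequality, every $w\in\mathcal W$ satisfies

$$\mathbb E\Phi(y_{T+1})\ge\frac1{\sqrt T}\sum_t\mathbb E\langle\nabla\ell_t,w\rangle-(c+3\eta)\frac{\alpha\log T}2-O(1).$$

The two bounds give regret at most $(c+3\eta)\sqrt{T\log T}+O(\sqrt T)$. Since $\eta$ was arbitrary, the lemma follows. ∎

### 6.4 Proof of Thm. 4

The lower bounds use two explicit signals. The second rests on the fact that the zero-bias transform of a random sign is uniform [10].

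**Lemma 7.** *Suppose $[-a,a]^d\subset\mathcal X$ with $a>0$, and let $x^*\in\mathcal X$ and $0<\epsilon<1$. For every $d\times d$ matrix $B$, there are signals with $\mathbb E\xi s^\top=B$ and $I(0)=0$ which satisfy, respectively,*

$$I(w)\le\frac{\pi^2\|B^\top w\|^2}{a^2\|w\|^2}\tag{16}$$

*and*

$$I(w)\le\min\Big\{\frac{\|B^\top w\|^2}{(1-\epsilon)^4\langle x^*,w\rangle^2},\ K\|B\|^2\Big\}.\tag{17}$$

*Here $K$ does not depend on $B$, and a fraction with zero denominator is read as $+\infty$.*

*Proof.* Let $Z$ have independent coordinates with density $a^{-1}\cos^2(\pi z/2a)$ on $[-a,a]$. Let $S$ be minus the gradient of its log-density at $Z$. Then $\mathbb ESS^\top=(\pi/a)^2\mathrm{Id}$, and $\mathbb E[\psi(Z)S]=\mathbb E\nabla\psi(Z)$ for smooth $\psi$. Write $Y=\langle\xi,w\rangle$. Recall that $\sqrt{I(w)}$ is the supremum of $\mathbb E\langle s,\phi(Y)\rangle$ over smooth $\phi$ with $\mathbb E\|\phi(Y)\|^2\le1$.

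For (16), take $(\xi,s)=(Z,B^\top S)$. Two integrations by parts give

$$\mathbb E\langle s,\phi(Y)\rangle=\langle B^\top w,\mathbb E\phi'(Y)\rangle=\frac{\langle B^\top w,\mathbb E[\langle S,w\rangle\phi(Y)]\rangle}{\|w\|^2}.$$

The bound follows from Cauchy–Schwarz.

For (17), let $\zeta$ be independent of $Z$. It is a random sign with probability $1-\epsilon$, and is uniform on $(-1,1)$ otherwise. Take

$$\xi=(1-\epsilon)\zeta x^*+\epsilon Z,\qquad s=\epsilon^{-2}\mathbf 1_{|\zeta|<1}B^\top S.$$

Integrating by parts in $Z$, and then integrating over the uniform part of $\zeta$, gives

$$\mathbb E\langle s,\phi(Y)\rangle=\big\langle B^\top w,\mathbb E[\phi'(Y)\mid|\zeta|<1]\big\rangle=\frac{\langle B^\top w,\mathbb E[\zeta\mathbf 1_{|\zeta|=1}\phi(Y)]\rangle}{(1-\epsilon)^2\langle x^*,w\rangle}.$$

This proves the first bound in (17). The second is $I\le\mathbb E\|s\|^2$. Both signals have $\mathbb Es=0$ and $\mathbb E\xi s^\top=B$. ∎

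**Lower bounds for balls.** The limits exist by Thm. 3. Let $m=d-1$, and let $P$ be the projection onto $e_1^\perp$. Take $u=e_1$ and $B=bP$. Then $H_u=P$, so the value is $mb$. For $w=\rho e_1+z$, we have $\Delta_u(w)=1-z_1$ and $\|Pw\|^2\le1-z_1^2$.

If $\rho>1$, use (17) with $x^*=e_1/(1+\rho)$. The signal is admissible whenever $b^2/(1-\epsilon)^4$ is at most

$$\min_{-1<z_1\le1}\frac{(\rho+z_1)^2}{(1+\rho)^2(1+z_1)}=\begin{cases}4(\rho-1)/(\rho+1)^2,&1<\rho\le3,\\[2pt]1/2,&\rho\ge3.\end{cases}$$

Letting $\epsilon\to0$ proves the lower bounds in (a) and (b), and gives the second term in (c). Thm. 1 completes (b).

The first term in (c) matters only for $\rho\le2$. In that case use (16) with $a=1/(3\sqrt d)$. We have $\|Pw\|^2/\|w\|^2\le2(1-z_1)$: the ratio is at most $1-z_1^2$ when $z_1\ge0$, and at most $1$ otherwise. So $b=a/(\pi\sqrt2)$ is admissible, and has value $\Omega(\sqrt d)$.

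**Upper bounds for balls.** Fix a unit vector $u$ and an admissible signal, and let $\Sigma=\mathbb E\xi\xi^\top$. Here $H_u$ is the projection onto $u^\perp$, and $\mathcal X=\{x:\rho|x_1|+\|x\|\le1\}$. Squaring the latter constraint gives

$$(1+\rho)^2\xi_1^2+\|P\xi\|^2\le1.\tag{18}$$

For (c), the bound $\Delta_u\le2$ and (6) give $\|B^\top w\|^2\le2w^\top\Sigma w$ on the closed cone generated by $\mathcal B_\rho$. This cone contains $e_1$ and $te_1\pm e_i$ for $i\ge2$, where $t^2=(\rho^2-1)_+$. Averaging over signs, summing, and using (18),

$$\|B\|^2\le2\operatorname{tr}\Sigma+2mt^2\Sigma_{11}\le2+2m\frac{(\rho-1)_+}{\rho+1}.$$

The value is at most $\sqrt m\,\|B\|$, which proves (c).

For (a), let $\rho=2$ and $m\ge5$. Choose an orthonormal basis $v_1,\dots,v_m$ of $u^\perp$ with $e_1=\tau u+\sigma v_1$ and $\sigma\ge0$. Put $b_i=\|B^\top v_i\|$, so that the value is at most $\sum_ib_i$.

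Applying (6) at $w_u=2e_1+u$ gives $B^\top u=-2B^\top e_1$. Hence $(1+2\tau)B^\top e_1=\sigma B^\top v_1$, and $\|B^\top e_1\|\ge\sigma b_1/3$.

Next apply (6) at the points $2e_1\pm v_i$, whose gaps equal $1$. Average over signs and sum over $i$. Since $\|H_u\xi\|^2\le2\sigma^2\xi_1^2+2\|P\xi\|^2$, inequality (18) yields

$$4m\|B^\top e_1\|^2+\sum_ib_i^2\le\mathbb E\big[4m\xi_1^2+\|H_u\xi\|^2\big]\le\max\Big\{\frac{4m+2\sigma^2}9,\,2\Big\}=\frac49\Big(m+\frac{\sigma^2}2\Big).$$

The left side is at least $(1+\sigma^2)b_1^2+\sum_{i\ge2}b_i^2$. By Cauchy–Schwarz and $\sigma\le1$,

$$\Big(\sum_ib_i\Big)^2\le\Big(m-\frac{\sigma^2}{1+\sigma^2}\Big)\cdot\frac49\Big(m+\frac{\sigma^2}2\Big)\le\frac49m^2.$$

This proves (a).

**The cylinder.** Now let $m=d-2$, and let $P$ project onto the last $m$ coordinates. For $\tau>0$, the support function is smooth near $u=e_1+\tau e_2$, with $H_u=P/\tau$. The gap satisfies

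$$\Delta_u(w)=1-w_1+\tau(1-w_2)\ge1-w_1+\tfrac\tau2\|Pw\|^2.$$

Use (17) with $x^*=e_1$ and $B=(1-\epsilon)^3\sqrt{\tau/2}\,P$. If $w_1\ge1-\epsilon$, the first bound gives $I(w)\le\frac\tau2\|Pw\|^2$. Otherwise, the second gives $I(w)\le K\tau\le\epsilon$ for small $\tau$. So the signal is admissible, with value $(1-\epsilon)^3m/\sqrt2$. Thm. 2 gives the lower bound in (d).

For the upper bound, consider the unit ball of $\mathbb R^{m+1}$, and let $\mathcal L$ contain all affine functions bounded by $1$ on it. For a unit vector $u$, let $v_1,\dots,v_m$ be an orthonormal basis of $u^\perp$. For small $\delta>0$, use the following design.

- The points $\sqrt{1-\delta^2}\,u\pm\delta v_i$ have weight $\lambda=1/(\sqrt2\delta^2)$ and estimator $G(y)=\pm yv_i/(2\delta\lambda)$.
- The points $\pm u$ have weight $\delta$ and estimator $G(y)=\pm yu/(2\delta)$.

The bias is zero, the variance is at most $m/\sqrt2$, and the cost tends to $m/\sqrt2$ as $\delta\to0$. So every $c>m/\sqrt2$ is attainable.

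On $\mathcal C$, run the strategy of Lemma 6 on the last $d-1$ coordinates. Choose the first coordinate from $\{-1,1\}$ using Exp3 [3], with independent randomization. Against each fixed arm, two-armed Exp3 has expected regret $O(\sqrt T)$, even for adaptively chosen bounded rewards.

Give both algorithms the full observed reward. Each sees the other's contribution as an offset, which is conditionally independent of its own current action. Offsets cancel in regret, so the regret on $\mathcal C$ is the sum of the two regrets. This proves (d). ∎
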